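# The learning rules with a true online equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Hasselt, Mahmood and Sutton (2014) showed that least-mean-squares updates towards continually revised targets can be carried out exactly and online with a single eligibility trace. Their theorem gives a sufficient condition for one update rule and leaves open which other rules have such an equivalence. We settle this for analytic rules with arbitrary internal state and vector-valued targets, assuming only that on some input, such as a zero feature vector, the update is locally invertible and ignores its target. A rule has an exact backward view with bounded memory if and only if, in suitable local coordinates, it is a *cascade*: a hierarchy of linear learners, each driven by a polynomial in the target and in the learners below it. We give an equivalent test in terms of Lie brackets, whose ranks determine how many traces are needed. For every other rule the required memory grows linearly with time. The characterization yields an off-policy gradient TD algorithm with linear cost whose forward view is nonlinear in its targets. It also rules out exact backward views for Adam, for importance-weighted errors, and for error-driven feature learning.

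## 1 Learning with eligibility traces

A forward view specifies how each prediction should be updated once its consequences have been observed. A backward view obtains the same weights without storing the past, by keeping eligibility traces (Sutton, 1988). Van Seijen and Sutton (2014) found that for linear TD(λ) the two can agree exactly at every time step. Van Hasselt, Mahmood and Sutton (2014) turned this into a general construction, which produces a *dutch trace* for any least-mean-squares (LMS) forward view with linearly recursive targets. They applied it to off-policy learning and remarked that it should extend to other algorithms, such as LSTD(λ). Van Hasselt and Sutton (2015) later argued that such traces arise whenever computation has to be independent of the span of a prediction.

It has not been clear where this programme ends. Van Seijen et al. (2016) considered an exact equivalence apparently impossible under nonlinear function approximation, and van Seijen (2016) turned to delayed updates for that reason. But the failure of one derivation does not exclude others. Moreover, the function approximator is only one possible source of nonlinearity. Practical learners also adapt step sizes, estimate moments, and couple several weight vectors.

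In this paper we allow any analytic update and any backward view with a continuous memory, and we determine when an exact equivalence exists. The class turns out to contain nonlinear learners of every polynomial degree. Yet each of them is built from linear layers, and the traces of each layer fade as a dutch trace does.

Our tools come from geometric control. We use vector fields of the kind that Jakubczyk and Sontag (1990) attach to discrete-time systems. Lie algebras have been used in a similar spirit to study finite-dimensional filters (Hazewinkel & Marcus, 1982). Polynomial cascades appear in Crouch's (1981) realization of finite Volterra series, and polynomial coordinates for nilpotent vector fields in Kawski (1988). The new step is to grade the vector fields by their dependence on the unobserved part of the target, and to show that memory is bounded exactly when this grading terminates.

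## 2 Problem setting

A *learning rule* is a real-analytic map
$$U:\Theta\times\mathcal X\times\mathbb R^p\to\Theta ,$$
where $\Theta\subseteq\mathbb R^N$ and $\mathcal X$ are connected open subsets of Euclidean spaces. The state $\theta\in\Theta$ holds everything the learner adapts, including auxiliary weights and optimizer statistics. The input $x\in\mathcal X$ holds the features and any externally chosen step sizes. The last argument is the target $y$.

We assume throughout that there is a *blind input*, which we place at $x=0$. This means that
$$U(\theta,0,y)=T(\theta)$$
does not depend on $y$, and that the Jacobian $DT(\theta)$ is invertible for all $\theta$. A zero step size is blind, with $T$ the identity. When step sizes are fixed, a zero feature vector is typically blind, and $T$ describes effects such as momentum and weight decay.

With data up to time $t$, the interim forward view starts from $\theta_0^t=\theta_0$ and computes
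$$\theta_{k+1}^t=U(\theta_k^t,x_k,Y_k^t),\qquad Y_k^t=r_k+C_kY_{k+1}^t,\qquad 0\le k<t. \tag{1}$$
Here $r_k\in\mathbb R^p$ and $C_k\in\mathbb R^{p\times p}$ are arbitrary, and $Y_t^t$ is a provisional value for the unobserved future. For $p=1$ the recursion on the targets is equivalent to condition (2) of van Hasselt et al. (2014). It covers λ-returns with variable discounts and importance-sampling ratios. As in their theorem, $r_k$ may be computed from earlier outputs, which permits bootstrapping.

We call $(\theta_0,(x_k,r_k,C_k)_{k<t})$ the *history*. Its *response* $\Gamma_t(z)$ is the value of $\theta_t^t$ when $Y_t^t=z$. By (1),
$$\Gamma_0(z)=\theta_0,\qquad \Gamma_{t+1}(z)=U\big(\Gamma_t(r_t+C_tz),\,x_t,\,r_t+C_tz\big). \tag{2}$$

An *exact online algorithm* keeps a vector $m_t$ of real numbers. It computes $m_0$ from $\theta_0$, computes $m_{t+1}$ from $m_t$ and $(x_t,r_t,C_t)$, and outputs $\theta_t^t$ from $m_t$ and $Y_t^t$. These maps are arbitrary and may depend on $t$. We require only that $m_t$ is continuous in the history, so that the data cannot be packed into the digits of one number. A *backward view* is an exact online algorithm for which the dimension of $m_t$ is bounded in $t$.

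Revealing the provisional targets earlier would not weaken our lower bounds. After one more blind step the algorithm would still have to produce $T(\Gamma_t(z))$ for an arbitrary $z$, and composing with $T$ preserves the ranks used below.

## 3 General characterization of online equivalence

Give each coordinate of the state a *level* $\ell_i\in\{0,1,2,\dots\}$. Write $\xi$ for the coordinates of level zero and $u$ for the others. The monomial $u^\kappa y^\beta$ has degree $\sum_i\ell_i\kappa_i+|\beta|$. A function has *degree at most $k$* if it is a sum of such monomials of degree at most $k$, with coefficients analytic in $(\xi,x)$. For $k<0$ this means that the function is zero.

We call $U$ a *cascade* if its $i$th coordinate has degree at most $\ell_i$, for every $i$. With $u^{(j)}$ denoting the coordinates of level $j$, a cascade has the form
$$\xi\leftarrow f(\xi,x),\qquad u^{(j)}\leftarrow A_j(\xi,x)\,u^{(j)}+P_j\big(\xi,x,u^{(1)},\dots,u^{(j-1)},y\big), \tag{3}$$
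where $P_j$ has degree at most $j$.

**Theorem 1** (Equivalence for cascades)**.** *For a cascade, the $i$th coordinate of $\Gamma_t(z)$ is a polynomial in $z$ of degree at most $\ell_i$. Updating its coefficients with (2) is a backward view that stores $\sum_i\binom{p+\ell_i}{p}$ numbers.*

*Proof.* The claim holds for the constant $\Gamma_0$. Substituting $r_t+C_tz$ for $z$ does not raise degrees. If each $u_i$ has degree at most $\ell_i$ in $z$ and $y$ is affine in $z$, then a monomial $u^\kappa y^\beta$ of degree at most $k$ has degree at most $k$ in $z$. Hence (2) preserves the claim. A polynomial of degree $\ell$ in $p$ variables has $\binom{p+\ell}{p}$ coefficients. □

The nonconstant coefficients are the traces. For LMS with step size $\eta_t$, all coordinates have level one and $A_1=I-\eta_t\phi_t\phi_t^\top$. The slope of $\Gamma_{t+1}$ is $C_te_t$, where
$$e_t=C_{t-1}(I-\eta_t\phi_t\phi_t^\top)e_{t-1}+\eta_t\phi_t ,$$
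which is the dutch trace. Recursive least squares adds a covariance matrix at level zero. A second LMS learner that predicts the squared error $(y-\phi^\top u^{(1)})^2$ sits at level two.

A change of variables can hide a cascade. For instance, $\theta\leftarrow\theta e^{xy}$ is a cascade in the coordinate $\log|\theta|$, except at $\theta=0$. We therefore say that $U$ is *locally a cascade* if there are levels $\ell_i$, a dense open set $\Theta^\circ\subseteq\Theta$, and an analytic chart around each point of $\Theta^\circ$, with the following property. Whenever $\theta$ and $T(\theta)$ lie in $\Theta^\circ$, the map $U$ near $(\theta,0,0)$ is a cascade when read in the charts at these two points. If $T$ is the identity, the two charts coincide.

To recognize such rules without guessing the charts, we associate vector fields with $U$. For each input coordinate $x_e$, take the Taylor expansion at $(x,y)=(0,0)$ of
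$$V_e(\theta,x,y)\doteq (D_\theta U)^{-1}\frac{\partial U}{\partial x_e}=\sum_{\mu,\beta}x^\mu y^\beta\,V_{e,\mu,\beta}(\theta). \tag{4}$$
The pullback of a vector field $Z$ by a local diffeomorphism $g$ is $g^*Z\doteq(Dg)^{-1}(Z\circ g)$. We call the fields $(T^k)^*V_{e,\mu,\beta}$, for $k\ge0$, *generators of order $|\beta|$*.

A *bracket* is a generator, or is obtained from generators by repeated use of $[X,Z]\doteq DZ\,X-DX\,Z$. Its order is the sum of the orders of the generators in it. Let $L_j$ be the real span of the brackets of order at least $j$. Then
$$L_0\supseteq L_1\supseteq\cdots,\qquad [L_i,L_j]\subseteq L_{i+j},\qquad T^*L_j\subseteq L_j .$$
With $L_j(\theta)\doteq\{Z(\theta):Z\in L_j\}$, define
$$d_j\doteq\max_\theta\dim L_j(\theta),\qquad M_*\doteq N+\sum_{j\ge1}\binom{p+j-1}{j}d_j. \tag{5}$$
The number $M_*$ may be infinite.

**Theorem 2** (Characterization of online equivalence)**.** *For a learning rule with a blind input, the following are equivalent.*

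*(a) The rule has a backward view.*

*(b) All brackets of sufficiently high order vanish, that is, $M_*<\infty$.*

*(c) The rule is locally a cascade.*

*If these hold, the charts can be chosen so that the algorithm of Theorem 1 stores exactly $M_*$ numbers, and a backward view valid on all histories exists with $2M_*+1$ numbers. Whether or not they hold, every exact online algorithm stores at least $\min(N+t,M_*)$ numbers at time $t$.*

For a fixed rule there is thus nothing between constant and linear memory. If the rule is not locally a cascade, storing the whole history is optimal up to a factor independent of $t$.

## 4 From bounded memory to cascades

In this section we prove Theorem 2. Unrolling (1) with $Y_t^t=z$ gives $Y_k^t=a_k+B_kz$, where $B_k=C_k\cdots C_{t-1}$. On the dense open set where all $C_k$ are invertible, the passage from $(r,C)$ to $(a,B)$ is a diffeomorphism onto an open set. We therefore describe histories by
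$$\omega=\big(\theta_0,(x_k,a_k,B_k)_{k<t}\big)\in\Omega_t\doteq\Theta\times(\mathcal X\times\mathbb R^p\times\mathbb R^{p\times p})^t ,$$
and write $\Gamma_\omega(z)$ for the result of the $t$ updates with targets $a_k+B_kz$.

The *$K$-jet* of a function of $z$ is its Taylor polynomial of degree $K$ at zero. Let $F_t^K(\omega)$ be the $K$-jet of $\Gamma_\omega$. Let $R(t)$ be the largest rank of $DF_t^K(\omega)$ over all $K$ and $\omega$.

Because $\Omega_t$ is connected and $F_t^K$ is analytic, $F_t^K$ attains its largest rank on a dense open set. In particular, a bound on the rank that holds on a nonempty open set holds everywhere.

The first lemma uses the standard Borsuk–Ulam argument for continuous encodings (cf. DeVore, Howard & Micchelli, 1989).

**Lemma 1** (Rank bounds memory)**.** *Fix a nonempty open set of histories of length $t$, a closed ball of values of $z$ with positive radius, and $M<R(t)$. There is an $\varepsilon>0$ such that any continuous memory of $M$ numbers, with any decoder, has error at least $\varepsilon$ in $\Gamma_t(z)$ for one of these histories and values.*

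*Proof.* For large $K$ the open set contains a point where $F_t^K$ has rank at least $M+1$. It therefore contains a closed $(M+1)$-dimensional ball on which $F_t^K$ is injective. Antipodal points of the boundary sphere have different analytic responses, which must differ somewhere on the given ball of $z$. By compactness, their uniform distance on that ball is at least some $2\varepsilon>0$. By the Borsuk–Ulam theorem, any continuous map from this sphere to $\mathbb R^M$ identifies two antipodal points. The decoder errs by at least $\varepsilon$ on one of them. □

**Lemma 2** (Growth of the rank)**.** *We have $R(0)=N$ and $R(t+1)\ge R(t)$. If $R(t+1)=R(t)$, then $R$ is constant from $t$ on.*

*Proof.* The first claim is immediate. Prefixing a blind step to a history has the same effect as replacing $\theta_0$ by $T(\theta_0)$. Since $T$ is a local diffeomorphism, this gives $R(t+1)\ge R(t)$.

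Suppose that both equal $M$, and take any sufficiently large $K$. Choose $\omega\in\Omega_t$ at which $F_t^K$ has rank $M$ and whose initial state lies in the open set $T(\Theta)$. Let $\omega'\in\Omega_{t+1}$ be a corresponding history with a blind first step.

By the constant rank theorem, $F_{t+1}^K$ maps a neighborhood of $\omega'$ onto an $M$-dimensional submanifold. Near $\omega$, the map $F_t^K$ is a submersion into the same submanifold, so it has a local right inverse. Hence $F_{t+1}^K=F_t^K\circ\psi$ near $\omega'$, for some analytic $\psi$.

The jet after one further step depends only on the previous jet and the data of that step. Therefore
$$F_{t+2}^K(\,\cdot\,,x,a,B)=F_{t+1}^K(\psi(\cdot),x,a,B)$$
on an open set. This gives $R(t+2)\le M$, and induction completes the proof. □

The next lemma connects memory to the order of the brackets.

**Lemma 3** (Brackets bound the rank)**.** *If $R(s)=M$ for all $s\ge t$, then $M_*\le M$.*

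*Proof.* Take any $K$ large enough that $F\doteq F_t^K$ attains rank $M$. A vector field $Z(\theta,z)$ with parameter $z$ induces a vector field on the space of $K$-jets,
$$\widehat Z(\Gamma)\doteq\text{the $K$-jet of } z\mapsto Z(\Gamma(z),z).$$
By the chain rule, the map $Z\mapsto\widehat Z$ preserves brackets, where brackets of the original fields are taken at fixed $z$.

Let $F$ have rank $M$ at $\omega$, and let $S_\omega$ be the range of $DF(\omega)$. Append to $\omega$ first $k$ blind steps and then one step $(x,a,B)$ near zero. The resulting jet $G(\omega,x,a,B)$ is that of $Q(\Gamma_\omega(z),z)$, where
$$Q(\theta,z)\doteq U(T^k(\theta),x,a+Bz).$$
The matrix $D_\theta Q(\Gamma_\omega(z),z)$ is invertible near $z=0$, so multiplication by it is an isomorphism on jets. Hence $\partial G/\partial\omega$ has rank $M$.

The full derivative of $G$ has rank at most $R(t+k+1)=M$. It follows that $\partial G/\partial x_e$ lies in the range of $\partial G/\partial\omega$. Multiplying by $(D_\theta Q)^{-1}$ and using (4), we find that $S_\omega$ contains the jet of
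$$\sum_{\mu,\beta}x^\mu(a+Bz)^\beta\,\big((T^k)^*V_{e,\mu,\beta}\big)(\Gamma_\omega(z)).$$

This holds for all small $(x,a,B)$, so $S_\omega$ contains every Taylor coefficient in these variables. In the expansion of
$$(a+Bz)^\beta=\prod_i\Big(a_i+\sum_jB_{ij}z_j\Big)^{\beta_i},$$
each monomial in $(a,B)$ determines both $\beta$ and the accompanying power $z^\nu$. Every $\nu$ with $|\nu|\le|\beta|$ occurs. Consequently,
$$\widehat{z^\nu Z}\,(F(\omega))\in S_\omega \tag{6}$$
for every generator $Z$ of order at least $|\nu|$.

Since (6) holds at all points of rank $M$, these fields are tangent to the submanifold that is the local image of $F$. Their brackets are then tangent to it as well. We have $[z^\nu X,z^{\nu'}Z]=z^{\nu+\nu'}[X,Z]$. For a bracket of order at least $|\nu|$, we can divide the factors of $z^\nu$ among its generators without exceeding the order of any. Thus (6) holds for all $Z\in L_{|\nu|}$.

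At points of rank $M$, the vectors in (6) and the columns of $\partial F/\partial\theta_0$ therefore span at most $M$ dimensions. These points are dense and the bound is a closed condition, so it holds at every $\omega$.

Now take a history in which all inputs are blind. Its response is the constant $\theta=T^t(\theta_0)$. The columns of $\partial F/\partial\theta_0$ span the $N$ constant jets, and the vectors in (6) are the monomials $z^\nu Z(\theta)$. Counting by degree gives
$$N+\sum_{j=1}^K\binom{p+j-1}{j}\dim L_j(\theta)\le M.$$
By analyticity, the open set $T^t(\Theta)$ contains a point at which $d_1,\dots,d_K$ are all attained. Letting $K$ grow proves the claim. □

We now construct the charts from flows of the brackets, as is classical for nilpotent vector fields (cf. Kawski, 1988).

**Lemma 4** (Normal form)**.** *If $M_*<\infty$, then $U$ is locally a cascade with exactly $d_j$ coordinates of level at least $j$, for each $j\ge1$.*

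*Proof.* Only finitely many $L_j$ are nonzero. Hence the set $\Theta^\circ$ on which $\dim L_j(\theta)=d_j$ for all $j\ge1$ is dense and open.

*The chart.* Fix $\theta_*\in\Theta^\circ$ and write $d=d_1$. Choose levels $\ell_i\ge1$ and fields $X_i\in L_{\ell_i}$, for $1\le i\le d$, such that $\{X_i:\ell_i\ge j\}$ is a basis of $L_j(\theta)$ for every $j\ge1$ at $\theta_*$, and hence nearby. Let $\sigma(\xi)$ parameterize an analytic submanifold of dimension $N-d$ through $\theta_*$, transverse to $L_1(\theta_*)$. With $e^{sX}$ denoting the flow of $X$, define
$$g_u\doteq e^{u_1X_1}\circ\cdots\circ e^{u_dX_d},\qquad \Psi(\xi,u)\doteq g_u(\sigma(\xi)).$$
This is a local analytic diffeomorphism. We give $\xi$ level zero and $u_i$ level $\ell_i$.

*Fields in $L_j$ lower degrees by $j$.* We have $\frac{d}{ds}(e^{sX})^*Z=(e^{sX})^*[X,Z]$, and brackets of high order vanish. For $Z\in L_j$ we therefore obtain a finite sum
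$$g_u^*Z=\sum_\kappa u^\kappa Z_\kappa,\qquad Z_0=Z,\qquad Z_\kappa\in L_{j+\sum_i\ell_i\kappa_i}. \tag{7}$$
At $\sigma(\xi)$, use the basis formed by the columns of $D\sigma$ and the vectors $X_i$. For $k\ge1$, a field in $L_k$ has components only along basis vectors of level at least $k$. By (7), the $l$th component of $(g_u^*Z)(\sigma(\xi))$ has degree at most $\ell_l-j$.

Let $E$ be the matrix of $(Dg_u)^{-1}D\Psi$ in this basis. Its columns for $\xi$ are unit vectors. Its column for $u_i$ is
$$\big(e^{u_{i+1}X_{i+1}}\circ\cdots\circ e^{u_dX_d}\big)^*X_i$$
evaluated at $\sigma(\xi)$. By the same expansion, $E_{li}$ has degree at most $\ell_l-\ell_i$, and $E=I$ at $u=0$.

It follows that $(I-E)_{li}=0$ unless $\ell_l>\ell_i$. So $E^{-1}=\sum_k(I-E)^k$ is a finite sum and obeys the same degree bounds as $E$. The components of $Z$ in the chart are those of $E^{-1}g_u^*Z$, and the $l$th has degree at most $\ell_l-j$. Differentiation along $Z$ therefore lowers any degree bound by $j$.

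*Degrees do not depend on the choices.* Let $\Psi'$ be another such chart at $\theta_*$, built from fields $X_i'$ and a transversal $\sigma'$. If $h$ has degree at most $k$ in the first chart, then
$$h(\Psi'(\xi,u))=\sum_\kappa\frac{u^\kappa}{\kappa!}\Big((X_d')^{\kappa_d}\cdots(X_1')^{\kappa_1}h\Big)(\sigma'(\xi)).$$
By the previous step, the terms with $\sum_i\ell_i\kappa_i>k$ vanish. So $h$ has degree at most $k$ in the second chart too.

*The rule preserves degrees.* Suppose that $T(\theta_*)\in\Theta^\circ$, and let $h$ be a coordinate of level $k$ in the chart there. Because $T^*L_j\subseteq L_j$, pulling that chart back by $T$ gives a chart of the above kind at $\theta_*$. Hence $h\circ T$ has degree at most $k$ in any such chart.

Let $H\doteq h\circ U=\sum_\mu x^\mu H_\mu(\theta,y)$. By (4), $\partial H/\partial x_e=V_e\cdot\nabla_\theta H$. With $1_e$ the $e$th unit multi-index, this gives $H_0=h\circ T$ and
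$$(\mu_e+1)H_{\mu+1_e}=\sum_{\mu'+\mu''=\mu}\ \sum_\beta y^\beta\,V_{e,\mu',\beta}\cdot\nabla_\theta H_{\mu''}.$$
The sum over $\beta$ is finite. Each field lowers the degree by $|\beta|$, and the factor $y^\beta$ raises it by $|\beta|$. By induction every $H_\mu$ has degree at most $k$, and so does $H$. □

The charts are local. To obtain one algorithm for all histories, we adapt Sontag's (2002) argument that $2M+1$ experiments suffice to identify a model with $M$ parameters.

**Lemma 5** (A global memory)**.** *If $R(t)\le M$ for all $t$, there is a backward view that stores $2M+1$ numbers.*

*Proof.* At any zero of a nonzero analytic function on a connected domain, some partial derivative, possibly of order zero, vanishes and has nonzero gradient. The zero set is therefore covered by countably many analytic hypersurfaces.

We first cover the set of all responses by countably many analytic families with at most $M$ parameters. Let $P$ be a connected analytic submanifold of $\Omega_t$, and let $r\le M$ be the largest rank of any jet map on $P$. Near a point of rank $r$, complete $r$ independent Taylor coefficients to a coordinate box. All other Taylor coefficients are constant along the remaining coordinates, so an $r$-dimensional slice realizes every response in the box. Countably many boxes cover these points. The other points lie in the zero set of a nonzero analytic function, and induction on $\dim P$ covers their responses.

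Now take two of these families, with joint parameter $q$ of dimension at most $2M$. If their responses $\Gamma$ and $\Gamma'$ differ at $q$, then
$$\Delta_q(\eta,z)\doteq\eta^\top\big(\Gamma(z)-\Gamma'(z)\big)$$
is a nonzero analytic function of $(\eta,z)\in\mathbb R^{N+p}$. Suppose it vanishes at $2M+1$ probes $(\eta_i,z_i)$. At each probe, some derivative of $\Delta_q$ vanishes and has nonzero gradient in that probe.

For each of the countably many choices of derivatives, these conditions define a submanifold of codimension $2M+1$ in the space of parameters and probes. Its projection onto the probes has measure zero. Almost every choice of probes therefore separates all distinct responses.

Fix such a choice and let $m_t\doteq(\eta_i^\top\Gamma_t(z_i))_i$. This is continuous in the history and determines $\Gamma_t$. It thus determines the output and, through (2), the next memory. □

*Proof of Theorem 2.* Lemmas 2 and 3 give $R(t)\ge\min(N+t,M_*)$. With Lemma 1, this proves the lower bound and shows that (a) implies (b). Lemma 4 shows that (b) implies (c), with levels that satisfy
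$$\sum_i\binom{p+\ell_i}{p}=\sum_i\sum_{j=0}^{\ell_i}\binom{p+j-1}{j}=M_* .$$

Assume (c) and fix $t$. Since $T$ is continuous and open, there is a $\theta$ with $\theta,T(\theta),\dots,T^t(\theta)\in\Theta^\circ$. Consider histories with $\theta_0$ near $\theta$ and all $(x_k,a_k,B_k)$ near zero. The induction of Theorem 1 applies in the successive charts, for $z$ near zero. On this open set every $F_t^K$ factors analytically through $\sum_i\binom{p+\ell_i}{p}$ coefficients. This number therefore bounds $R(t)$, and Lemma 5 gives (a). With the levels of Lemma 4, the memory is $2M_*+1$. □

The theorem also identifies the rules for which a first-order trace is enough.

**Corollary 1** (First-order traces)**.** *If $\Gamma_t(0)$ and $D\Gamma_t(0)$ always determine $\Gamma_t$, then the rule is locally a cascade with levels zero and one only.*

*Proof.* These quantities form a bounded continuous memory, so Theorem 2 applies. On the open set of histories used in its proof, they are determined by the $N+pd_1$ constant and linear coefficients. Lemma 1 gives $R(t)\le N+pd_1$ for all $t$. Hence $M_*\le N+pd_1$, and $d_2=0$ by (5). □

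Up to a change of variables, the only freedom beyond the theorem of van Hasselt et al. (2014) at first order is thus a general affine update, with coefficients controlled by a state that never sees the target. The next two sections use the second level.

## 5 A nonlinear off-policy forward view

The forward view of true online GTD(λ) is a hybrid. Its gradient correction uses an accumulating trace, justified by an equivalence in expectation, and auxiliary weights that are not revised in hindsight. The correction is then independent of the data horizon, as the original theorem requires. Cascades remove this requirement.

Let $\phi_k\in\mathbb R^n$ be the features, $\rho_k$ the importance-sampling ratio, and $c_k\doteq\rho_k\gamma_{k+1}\lambda_{k+1}$. In this section and the next, $\theta$ denotes only the primary weights. With $\theta_k\doteq\theta_k^k$, define the TD error and its negative gradient,
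$$\delta_k\doteq R_{k+1}+\gamma_{k+1}\phi_{k+1}^\top\theta_k-\phi_k^\top\theta_k,\qquad \psi_k\doteq\phi_k-\gamma_{k+1}\phi_{k+1}.$$
Their interim multi-step versions are
$$\delta_{k,t}=\rho_k\delta_k+c_k\delta_{k+1,t},\qquad \psi_{k,t}=\rho_k\psi_k+c_k\psi_{k+1,t},$$
with $\delta_{t,t}=0$ and $\psi_{t,t}=0$. Inserting these into the GTD2 updates (Sutton et al., 2009) gives the forward view
$$\begin{aligned}
w_{k+1}^t&=w_k^t+\beta_k(\delta_{k,t}-\phi_k^\top w_k^t)\phi_k,\\
\theta_{k+1}^t&=\theta_k^t+\alpha_k(\phi_k^\top w_k^t)\,\psi_{k,t}.
\end{aligned}\tag{8}$$
Elelimy et al. (2025) use a sampled gradient of this kind in their forward-view GTD2(λ). Our concern is the interim form (8), in which both factors of every past update to $\theta$ change whenever a new observation arrives.

## 6 Backward view: true online GTD2(λ)

The rule (8) is a cascade with target $(\delta,\psi)$, with $w$ at level one and $\theta$ at level two. Most coefficients of its response are zero or repeated, which keeps the cost linear.

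**Theorem 3** (True online GTD2(λ))**.** *Let $e_0=g_0=0\in\mathbb R^n$ and $a_0=b_0=0\in\mathbb R$. The vectors $w_t^t$ and $\theta_t^t$ of (8) equal the vectors $w_t$ and $\theta_t$ computed, in $O(n)$ time per step, by*
$$\begin{aligned}
\bar e&=e_t+\beta_t(1-\phi_t^\top e_t)\phi_t,\\
\bar b&=b_t+\alpha_t\phi_t^\top e_t,\\
\bar a&=a_t+\alpha_t\phi_t^\top w_t+\rho_t\delta_t\bar b,\\
w_{t+1}&=w_t+\rho_t\delta_t\bar e-\beta_t(\phi_t^\top w_t)\phi_t,\\
\theta_{t+1}&=\theta_t+\rho_t\delta_tg_t+\rho_t\bar a\,\psi_t,\\
e_{t+1}&=c_t\bar e,\qquad g_{t+1}=c_t(g_t+\rho_t\bar b\,\psi_t),\\
a_{t+1}&=c_t\bar a,\qquad b_{t+1}=c_t^2\,\bar b.
\end{aligned}$$

*Proof.* We show by induction that the response to provisional targets $(z,\zeta)\in\mathbb R\times\mathbb R^n$ is
$$w=w_t+ze_t,\qquad \theta=\theta_t+zg_t+(a_t+b_tz)\zeta. \tag{9}$$
This holds at $t=0$. Following (2), substitute $y=\rho_t\delta_t+c_tz$ and $\chi=\rho_t\psi_t+c_t\zeta$ for $z$ and $\zeta$, and apply one update. The results are
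$$w_t-\beta_t(\phi_t^\top w_t)\phi_t+y\bar e$$
and
$$\theta_t+yg_t+(a_t+\alpha_t\phi_t^\top w_t+\bar by)\chi=\theta_t+yg_t+(\bar a+c_t\bar bz)\chi.$$
Collecting the coefficients of $1$, $z$, $\zeta$ and $z\zeta$ gives (9) at time $t+1$. Setting $(z,\zeta)=0$ proves the theorem. □

The recursion for $w$ is that of van Hasselt et al. (2014). The scalar $b_t$ is a second-order trace, which decays with $c_t^2$. At $\lambda=0$ the algorithm is off-policy GTD2. We establish only its equivalence here, and make no claim about its convergence or empirical performance.

## 7 Forward views without a backward view

To exclude a backward view it suffices to find nonzero brackets of arbitrarily high order. The first two examples use a single feature and fixed step sizes.

Off-policy, it is attractive to multiply the whole error by the importance weight, as in weighted least squares (Mahmood, van Hasselt & Sutton, 2014). Under soft termination the total weight satisfies
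$$Y_k^t=\rho_k(1-\gamma_{k+1})+\rho_k\gamma_{k+1}Y_{k+1}^t ,$$
whose two coefficients range over an open set. Even with all rewards zero, the update is $U=\theta-\alpha y\phi^2\theta$, and (4) gives
$$V=\frac{-2\alpha y\phi\theta}{1-\alpha y\phi^2}=-2\theta\sum_{k\ge1}\alpha^k\phi^{2k-1}y^k.$$
There are nonzero generators of every positive order, so at least $t+1$ numbers are needed at time $t$. The obstruction is that future ratios multiply the revised prediction. It disappears if they multiply a stored prediction instead.

Next consider Adam (Kingma & Ba, 2015) on the squared error, without its initial bias correction. The state is $(w,m,s)$ with $s>0$. For $g=(\phi w-y)\phi$ and fixed $\beta_1,\beta_2\in(0,1)$, the update is
$$m'=\beta_1m+(1-\beta_1)g,\quad s'=\beta_2s+(1-\beta_2)g^2,\quad w'=w-\frac{\alpha m'}{\sqrt{s'}+\epsilon}.$$
The input $\phi=0$ is blind. With $\kappa_i=(1-\beta_i)/\beta_i$ we have $U=T(w,\,m+\kappa_1g,\,s+\kappa_2g^2)$, and so
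$$V=\kappa_1\frac{\partial g}{\partial\phi}\,\partial_m+\kappa_2\frac{\partial (g^2)}{\partial\phi}\,\partial_s .$$
The coefficients of $y$ and $\phi y^2$ show that $\partial_m\in L_1$ and $\partial_s\in L_2$. Moreover,
$$T^*\partial_m=\beta_1^{-1}\partial_m+q(s)\,\partial_w,\qquad q(s)=\frac{\alpha}{\sqrt{\beta_2s}+\epsilon}.$$
Bracketing $k$ times with $\partial_s$ gives $q^{(k)}(s)\,\partial_w\in L_{2k+1}$. This is nonzero because $q$ is not a polynomial. Adam therefore needs at least $t+3$ numbers, even for a linear predictor. LMS with plain momentum, in contrast, is a cascade.

Finally, the normal form limits what an error-driven rule can learn, whatever direction it updates in. The next theorem covers gradient descent, state-dependent preconditioners, and directions that are not gradients at all.

**Theorem 4** (Fixed features)**.** *Let*
$$U\big(\theta,(\alpha,\phi),y\big)=\theta+\alpha\big(y-v(\theta,\phi)\big)g(\theta,\phi)$$
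*with $v$ and $g$ analytic on Euclidean space, and suppose that $U$ has a backward view. Around each point of a dense open set there are coordinates $(\zeta,u,u')$ such that sufficiently small updates leave $\zeta$ unchanged and*
$$v=\chi_0(\zeta,\phi)+\chi(\zeta,\phi)^\top u .$$

*Proof.* Here $T$ is the identity. Take a chart from Theorem 2. For a coordinate $h$, write
$$h(\theta+sg)-h(\theta)=\sum_{k\ge1}s^kq_k(\theta,\phi),$$
and call $h$ *frozen* if all $q_k$ vanish identically. If every coordinate is frozen, take $\zeta$ to be all of them. Otherwise let $j$ be the least level containing a coordinate $h$ with some $q_k\not\equiv0$. Let $\zeta$, $u$ and $u'$ be the coordinates below, at and above level $j$.

The coefficient of $\alpha^k$ in $h\circ U$ is $(y-v)^kq_k$. It depends on $y$, so $j\ge1$. By (3) it has the form $A(\zeta,\phi)^\top u+P(\zeta,\phi,y)$. The coefficient of $y^k$ shows that $q_k$ depends only on $(\zeta,\phi)$. The coefficient of $y^{k-1}$ then shows that, where $q_k\ne0$, the function $v$ is affine in $u$ and independent of $u'$. These are identities on the derivatives of $v$, so by analyticity they hold throughout a coordinate box and for all $\phi$. □

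Locally, such a rule is a linear predictor whose features $\chi(\zeta,\cdot)$ were fixed at initialization.

## 8 Discussion

We have given a necessary and sufficient condition for an analytic learning rule with a blind input to have a true online equivalence. The condition supports the view of van Hasselt and Sutton (2015) that dutch traces are fundamental to span-independent learning. Whenever any bounded continuous memory suffices, traces that fade linearly, level by level, suffice locally and use the least possible memory. For design, the rule of thumb is that a quantity influenced by the target may feed polynomially into higher levels, but may not set the fading matrix of any level.

The hypotheses matter. A rule that overwrites its state, $\theta\leftarrow f(x,y)$, has no blind input and has a backward view for every $f$. The converse also uses the freedom to vary $C_k$, which the original equivalence theorem allows and off-policy learning requires. If $C_k=1$ always, the responses of $\theta\leftarrow\theta+x\sin y$ lie in the span of $1$, $\sin z$ and $\cos z$, although this rule is not locally a cascade. We have not classified rules for one fixed decay, or rules that are not analytic.

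The global algorithm of Lemma 5 is an existence result, whereas Theorem 1 is explicit once the cascade coordinates are known. Lemma 1 shows that, outside the class, no fixed memory achieves arbitrarily small error. It does not say how quickly memory must grow with the required accuracy, and we leave that question open.
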